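# The Kung–Traub bound at multiple roots, kinks and branch points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kung–Traub bound $2^{d-1}$ on the order of a deterministic method without memory with $d$ evaluations was recently proved for simple roots. In this paper it is proved for multiple roots of analytic functions, even if the multiplicity is known and arbitrary continuous linear functionals may be evaluated. For evaluations of derivatives of bounded order, it is also proved at kinks, at roots of non-integer multiplicity and at algebraic branch points. In both settings, unlimited memory cannot guarantee an error below $\exp(-C2^k)$ after $k$ evaluations. A class of Steffensen type methods attains the bound, up to a logarithmic factor in the error, at kinks and multiple roots. At square-root branch points the optimal order is still $2^{d-1}$, but for $d\ge2$ no derivative-free method attains it.

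*Key words:* Nonlinear equations, Optimal order, Kung–Traub conjecture, Multiple roots, Nonsmooth equations, Steffensen's method

## 1 Introduction

A root $x^*$ of a real equation $f(x)=0$ is usually approximated by iteration. If $f$ is smooth and the root is simple, Newton's method converges quadratically. So does Steffensen's method
$$x_{k+1}=x_k-\frac{f(x_k)^2}{f(x_k+f(x_k))-f(x_k)},$$
which needs no derivative.

Kung and Traub [2] constructed methods of order $2^{d-1}$ with $d$ evaluations per step, and conjectured that no method without memory does better. Woźniakowski [3] proved this for evaluations of consecutive derivatives, and Colbrook [4] has recently proved the full conjecture. Bounds for methods with memory go back to Brent, Winograd and Wolfe [5].

The conjecture concerns simple roots of smooth functions, but the methods are used more widely. Cordero and Torregrosa [1] obtained a derivative-free family of order four with three evaluations. They applied it to nonsmooth equations, and observed only order two when the root is a kink. Quadratic convergence at such roots had already been obtained with two evaluations by Potra, Qi and Sun [6] and by Amat and Busquier [7]. This raises two questions. What is the optimal order at a singular root? Can it be reached without derivatives?

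For multiple roots, many methods of order $2^{d-1}$ are known and are commonly called optimal (see [8,9]). We know of no proof that they are. The substitution $f=h^m$ does not reduce the problem to a simple root, because an isolated value $f^{(r)}(z)$, as used in [8], costs $r+1$ evaluations of $h$. Moreover, a general perturbation of $f$ destroys a multiple root.

Let $m>0$ be real and let $q\ge1$ be an integer. We say that a root $x^*$ has *type* $(m,q)$ if, for $\sigma=\pm1$ and small $s>0$,
$$f(x^*+\sigma s)=s^m g_\sigma(s^{1/q}),\qquad g_\sigma(0)\ne0, \tag{1}$$
with $g_\sigma$ analytic at $0$. Kinks between analytic pieces with nonzero slopes have type $(1,1)$. Roots of multiplicity $m$ have type $(m,1)$, and square-root branch points have type $(1/2,2)$. By Puiseux's theorem, a continuous semialgebraic function has the form (1) on each side of an isolated root, with $m$ and $q$ depending on the side.

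The *order* of an iteration $x\mapsto\varphi(x)$ at $x^*$ is
$$\liminf_{x\to x^*}\frac{\log|\varphi(x)-x^*|}{\log|x-x^*|},$$
so logarithmic factors in the error do not affect it. The *optimal order* for a type is the largest order that one method guarantees at all roots of that type. Methods are deterministic, arithmetic is exact, and an iteration stops if it hits the root.

Our main result, Theorem 2, is that the optimal order is at most $2^{d-1}$ for every type $(m,q)$, if the derivatives evaluated have bounded order. At multiple roots of analytic functions the bound holds for arbitrary continuous linear evaluations. It is attained without derivatives when $q=1$. When $q\ge2$, the optimal derivative-free order is
$$P_d=\frac{(1+q^{-1/2})^d+(1-q^{-1/2})^d}{2}, \tag{2}$$
which is smaller for $d\ge2$. At square-root branch points, derivatives restore the order $2^{d-1}$.

Section 2 presents the methods and their order, and Section 3 proves the bound. Section 4 treats branch points. Section 5 applies the methods to the nonsmooth examples of [1].

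## 2 The methods and analysis of convergence

The methods use inverse interpolation, as in [2]. Each new node is shifted slightly, so that all the nodes of one step lie on the same side of the root. For the first two nodes this idea is due to Potra, Qi and Sun [6]. The quotient (4) below is the one in Sidi's W-algorithm [10], and extrapolation in a fractional power is familiar from path following [11].

Let $d\ge2$, let $x_0$ be the current approximation, and write $t_i=|f(x_i)|^{1/(mq)}$. Put
$$x_1=x_0+t_0^{q+1},\qquad \hat\sigma=\operatorname{sgn}(t_1-t_0),\qquad L=\log(1/t_0). \tag{3}$$
Denote by $[v_i]_k$ the divided difference of order $k$ of the values $v_0,\dots,v_k$ at the nodes $t_0,\dots,t_k$. For $k=1,\dots,d-1$ compute
$$T_k=\frac{[x_it_i^{-q}]_k}{[t_i^{-q}]_k}, \tag{4}$$
and, if $k\le d-2$, take as the next node
$$x_{k+1}=T_k+\hat\sigma L\,t_k^{q-1}\,t_0t_1\cdots t_k. \tag{5}$$
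The new approximation is $\varphi(x_0)=T_{d-1}$. One step uses $d$ values of $f$.

The numbers (2) satisfy $P_0=1$ and
$$P_{k+1}=P_k+\frac1q\sum_{i=0}^{k-1}P_i\qquad(k\ge0). \tag{6}$$
Indeed, both definitions give $P_0=P_1=1$ and $P_{k+1}-2P_k+P_{k-1}=P_{k-1}/q$. For $q=1$ and $d\ge1$ we have $P_d=2^{d-1}$.

**Theorem 1** *Suppose that (1) holds on one side $\sigma$, with $g_\sigma$ merely of class $C^{d-1}$ near $0$. If $x_0=x^*+\sigma e$ and $e>0$ is small enough, then (3)–(5) are well defined and*
$$|\varphi(x_0)-x^*|\le Ce^{P_d}\,|\log e|^{\nu},$$
*where $\nu$ depends only on $d$ and $q$. In particular, the method converges locally, with order at least $P_d$, at every root of type $(m,q)$.*

**Proof:** On the side $\sigma$, put $u=s^{1/q}$ and $t=|f|^{1/(mq)}=u|g_\sigma(u)|^{1/(mq)}$. Near $0$, $t$ is strictly increasing in $u$. The implicit function theorem, applied to $U|g_\sigma(tU)|^{1/(mq)}=1$, gives $u=tU(t)$ with $U\in C^{d-1}$. Hence
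$$x=x^*+\sigma t^qH(t),\qquad H=U^q\in C^{d-1},\quad H(0)>0. \tag{7}$$
Since $0<x_1-x_0=o(e)$, the point $x_1$ lies on the side $\sigma$, $t_1/t_0\to1$, and $\hat\sigma=\sigma$.

Suppose that $x_0,\dots,x_k$ are distinct, lie on this side, and are within $O(e)$ of $x^*$. By (7),
$$T_k-x^*=\sigma\,\frac{[H(t_i)]_k}{[t_i^{-q}]_k}. \tag{8}$$
The numerator is bounded, because $k\le d-1$. For the denominator, compare the coefficients of $a^{q-1}$ in the identity
$$\left[\frac1{t_i-a}\right]_k=\frac{(-1)^k}{(t_0-a)\cdots(t_k-a)}.$$
This shows that $(-1)^kt_0\cdots t_k\,[t_i^{-q}]_k$ is the sum of all monomials of degree $q-1$ in $1/t_0,\dots,1/t_k$. That sum is at least $t_k^{1-q}$, so
$$|T_k-x^*|\le C\,t_k^{q-1}\,t_0\cdots t_k. \tag{9}$$

As $L\to\infty$, the shift in (5) dominates this error. Thus $x_{k+1}$ lies on the side $\sigma$, and
$$t_{k+1}^q\asymp L\,t_k^q\,t_0\cdots t_{k-1}=o(t_k^q).$$
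In particular, the nodes remain distinct. By induction and (6), $t_k^q\asymp e^{P_k}L^{\nu_k}$, with $\nu_k$ depending only on $k$ and $q$. The estimate (9) for $k=d-1$ completes the proof. ∎

An integer multiplicity need not be known. It can be recovered from Traub's logarithmic estimate [12] at no extra cost.

**Corollary 1** *For each $d\ge2$ there is a single method without memory, using $d$ values of $f$, whose order is at least $2^{d-1}$ at every root where (1) holds with $q=1$ and $m$ an integer. The integer may be unknown and may depend on the side.*

**Proof:** Take $x_1=x_0+f(x_0)^2$. Then $0<x_1-x_0=O(e^2)$, and the proof above needs only $0<x_1-x_0=o(e)$. By the mean value theorem,
$$c=\left|\frac{f(x_0)(x_1-x_0)}{f(x_1)-f(x_0)}\right|\sim\frac em.$$
So for small $e$, the integer nearest to $\log|f(x_0)|/\log c$ is $m$. Continue the step with this value. ∎

## 3 Optimality of the order

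A *method without memory* receives a point $x$, makes $d$ evaluations in succession and returns $\varphi(x)$. Every choice may depend arbitrarily on $x$ and on the earlier results of that step. A *method with memory* starts from $x_0$, chooses each evaluation using all earlier results, and proposes a point $x_k$ after $k$ evaluations. No continuity of these rules is assumed. A rule that is undefined for some data is extended arbitrarily.

Fix $m>0$, $q\ge1$ and a real $\kappa\ne0$, all known to the method. Put $E_\mu(s)=s^\mu$ for $s\ge0$ and $E_\mu(s)=\kappa|s|^\mu$ for $s<0$. Let $\mathcal F$ be the set of functions
$$f(x)=\sum_{l=0}^{q-1}E_{m+l/q}(x-\alpha)\,g_l(x), \tag{10}$$
where $\alpha\in\mathbb R$ and the $g_l$ are entire and positive on $\mathbb R$. The only real root of $f$ is $\alpha$, and it has type $(m,q)$. We consider two settings.

**(A)** The number $m$ is an integer, $q=1$ and $\kappa=(-1)^m$, so that $f(x)=(x-\alpha)^mg_0(x)$. An evaluation is any real linear functional that is continuous for locally uniform convergence in $\mathbb C$. This includes derivatives of all orders at real points, and integrals over bounded intervals.

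**(B)** The parameters $m,q,\kappa$ are arbitrary. An evaluation is a value $f^{(r)}(z)$ with $z\in\mathbb R$ and $0\le r\le M$, where $M$ is any bound fixed for the method.

**Theorem 2** *In each of the settings (A) and (B), the following statements hold.*

*(i) For every method without memory with $d$ evaluations, there is an $f\in\mathcal F$ at whose root the order is at most $2^{d-1}$.*

*(ii) For every method with memory, every $x_0$ and every $\varepsilon>0$, there are an $f\in\mathcal F$ with $|x_0-x^*|\le\varepsilon$ and a constant $C$ such that $|x_k-x^*|\ge\exp(-C2^k)$ for all $k$.*

For simple roots and derivative evaluations, (i) is Colbrook's theorem [4]. Our proof also uses an adversary, who moves the root while preserving all previous answers. Here the type of the root must be preserved as well. We achieve this by moving $f$ along a differential equation inside the family (10). The direction of motion is built by repeated Darboux transformations. These are a factored form of Wronskians [13], the tool of [4].

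Fix one of the exponents $\mu=m+l/q$. For $j\ge0$, let $u_j(\alpha)$ be the function $x\mapsto E_\mu(x-\alpha)(x-\alpha)^{j-1}$. Away from $x=\alpha$, and everywhere in setting (A),
$$\partial_\alpha u_{j+1}=-(\mu+j)u_j. \tag{11}$$
For an evaluation $\lambda$ we can write
$$\lambda(u_j(\alpha))=A(\alpha)p_j(\alpha), \tag{12}$$
where $p_j$ is a polynomial of degree at most $\mu+j$. In setting (A) we take $A=1$. In setting (B), for $\alpha\ne z$, we take $A=E_\mu(z-\alpha)(z-\alpha)^{-1-r}$. Then $p_j$ is a constant multiple of $(z-\alpha)^j$, and
$$A'/A=(\mu-1-r)/(\alpha-z).$$

The constants in the next two lemmas may depend on $m$, $q$ and $M$, but not on the evaluations chosen.

**Lemma 1** *There are numbers $K_N\ge1$, with $\log K_N=O((N+1)^3)$, such that the following holds. To any evaluations $\lambda_1,\dots,\lambda_N$ one can associate sets $Z_1,\dots,Z_N\subset\mathbb C$ and real rational functions $c_1,\dots,c_N$, with poles in $\bigcup Z_i$, satisfying:*

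*(a) $Z_i$ has at most $K_N$ points and is determined by $\mu$, $N$ and $\lambda_1,\dots,\lambda_i$. In setting (B) it contains the evaluation point of $\lambda_i$.*

*(b) For real $\alpha\notin\bigcup Z_i$, every $\lambda_i$ annihilates*
$$w(\alpha)=u_0(\alpha)+\sum_{j=1}^Nc_j(\alpha)u_j(\alpha).$$

*(c) If $1\ge\eta_1\ge\dots\ge\eta_N>0$ and $\operatorname{dist}(\alpha,Z_i)\ge\eta_i$ for all $i$, then*
$$|c_j(\alpha)|\le \frac{K_N}{\eta_1\cdots\eta_N}.$$

**Proof:** Start with $w_0=u_N$. We construct $w_i=\sum_{j=N-i}^Nc_{i,j}u_j$, with rational coefficients and $c_{i,N-i}=1$, annihilated by $\lambda_1,\dots,\lambda_i$.

Given $w_{i-1}$, put $h_i(\alpha)=\lambda_i(w_{i-1}(\alpha))$. By (12), $h_i=A_iR_i$ with $R_i$ rational. Let $b_i=A_i'/A_i+R_i'/R_i$, or $b_i=0$ if $R_i\equiv0$. Let $Z_i$ consist of the poles of $b_i$ and, in setting (B), the evaluation point of $\lambda_i$. Define
$$w_i=\frac{b_iw_{i-1}-\partial_\alpha w_{i-1}}{\mu+N-i}.$$
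Then $\lambda_i(w_i)=0$, because $b_ih_i-h_i'=0$. For $n<i$, differentiating $\lambda_n(w_{i-1})\equiv0$ gives $\lambda_n(w_i)=0$. By (11), with missing coefficients read as zero,
$$c_{i,j}=\frac{(\mu+j)c_{i-1,j+1}-c_{i-1,j}'+b_ic_{i-1,j}}{\mu+N-i}. \tag{13}$$
In particular $c_{i,N-i}=1$, and $w=w_N$ satisfies (b).

Let $D_i$ be the largest degree of the rational functions $c_{i,j}$, so that $D_0=0$. Then
$$\deg R_i\le(N+1)(D_{i-1}+N+\mu),\qquad D_i\le4D_{i-1}+2\deg R_i+1.$$
Hence all these degrees are at most $\exp O((N+1)^2)$. It follows that
$$b_i(\alpha)=\sum_{\zeta\in Z_i}\frac{n_\zeta}{\alpha-\zeta},$$
where both $\#Z_i$ and $\sum|n_\zeta|$ are bounded by a number $B_N=\exp O((N+1)^2)$. This is where the bound $M$ is used in setting (B). It gives (a).

For (c), put $\eta_0=1$, and let $\Omega_i$ be the closed complex disc with centre $\alpha$ and radius $2^{-i}\eta_i$. On $\Omega_i$ we have $|b_i|\le2B_N/\eta_i$. The disc of radius $2^{-i}\eta_i$ about any point of $\Omega_i$ lies in $\Omega_{i-1}$. So (13) and Cauchy's estimate give
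$$\max_j\max_{\Omega_i}|c_{i,j}|\le\frac{\mu+N+2^N+2B_N}{\mu\,\eta_i}\,\max_j\max_{\Omega_{i-1}}|c_{i-1,j}|.$$
Multiplying these $N$ inequalities proves (c). ∎

We now describe a game with rounds $k=1,2,\dots$. In round $k$ a length $\delta_k$ is selected, and the adversary announces a closed interval $J_k$ of that length, with $J_1=[0,\delta_1]$. The opponent then names an evaluation $\lambda_k$ and a real point $\xi_k$. Finally, the adversary answers the evaluation.

**Lemma 2** *There are numbers $\gamma_N\in(0,1]$, with $\log(1/\gamma_N)=O((N+1)^4)$, and a strategy for the adversary with the following property. Suppose that the lengths, which may be selected during the play, satisfy*
$$0<\delta_{N+1}\le\gamma_N\Delta_N,\qquad \Delta_N=\prod_{i=1}^N\delta_{\max(i,\lceil N/2\rceil)}\qquad(N\ge0). \tag{14}$$
*Then some $f\in\mathcal F$ agrees with all the answers, and its root satisfies $x^*\in J_k$ and $|\xi_k-x^*|\ge\gamma_k\delta_k$ for all $k$.*

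**Proof:** Let $X$ be the Banach space of real entire functions with finite norm $\|g\|=\sup_j|g^{(j)}(0)|$. For $g\in X$ and $|\alpha|\le1$, Taylor expansion gives
$$|g(x)|\le\|g\|\exp|x|,\qquad \|(x-\alpha)^j\|\le j!,\qquad \left\|\frac{g(x)-g(\alpha)}{x-\alpha}\right\|\le2\|g\|. \tag{15}$$
The adversary keeps a current function of the form (10). Initially $\alpha=0$ and $g_l=2\cosh x$. At the start of round $k$, the current root lies in $J_k$.

*Choice of the new root.* Let $Y_k$ consist of $\xi_k$ and of the sets $Z_i$ of Lemma 1, for all $q$ exponents $\mu$, all $N\le2k$ and all $i\le\min(k,N)$. By (a), $Y_k$ is known once the opponent has moved. It has at most $n_k$ points, where $n_k$ is independent of the play and $\log n_k=O(k^3)$.

Divide $J_k$ into $3n_k+1$ closed intervals of length $\eta_k=\delta_k/(3n_k+1)$. A point of $\mathbb C$ is at distance less than $\eta_k$ from at most three of them. So one of them, $I_k$, is at distance at least $\eta_k$ from $Y_k$.

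The adversary moves the root into $I_k$, as described below, and answers $\lambda_k$ with the resulting function. The next interval $J_{k+1}$ is any subinterval of $I_k$ of length $\delta_{k+1}$ that contains the new root. We require $\gamma_k\le1/(3n_k+1)$, so that $\delta_{k+1}\le\gamma_k\delta_k\le\eta_k$.

*Motion of the root.* Let $N=k-1$. For each $l$, take the functions $c_j$ and $w$ given by Lemma 1 for $\mu=m+l/q$ and $\lambda_1,\dots,\lambda_N$. The corresponding set $Z_i$ is contained in $Y_n$ for $n=\max(i,\lceil N/2\rceil)$, and $J_k\subset I_n$. Hence, by (c),
$$|c_j(\alpha)|\le K_N\prod_{i=1}^N\eta_{\max(i,\lceil N/2\rceil)}^{-1}\qquad(\alpha\in J_k). \tag{16}$$
As $\alpha$ moves in $J_k$, let $g_l\in X$ evolve by the linear differential equation
$$\partial_\alpha g_l(x)=\mu\,\frac{g_l(x)-g_l(\alpha)}{x-\alpha}-\mu\, g_l(\alpha)\sum_{j=1}^Nc_j(\alpha)(x-\alpha)^{j-1}, \tag{17}$$
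where $g_l(\alpha)$ is the value of the current function $g_l$ at $x=\alpha$. Direct differentiation gives
$$\partial_\alpha\bigl(E_\mu(x-\alpha)g_l(x)\bigr)=-\mu\,g_l(\alpha)\,w(\alpha)(x).$$
By (b), the values $\lambda_1(f),\dots,\lambda_N(f)$ stay constant during the motion. Differentiation under $\lambda_i$ is allowed because convergence in $X$ implies locally uniform convergence and, in setting (B), the earlier evaluation points lie outside $J_k$.

*Passage to the limit.* By (15) and (16), the operator on the right of (17) has norm at most $C_N/\Delta_N$, where $C_N\ge1$ and $\log C_N=O((N+1)^4)$. We impose the second and last requirement $\gamma_N\le2^{-N-5}/C_N$. By (14) and Gronwall's inequality, round $N+1$ then changes $g_l$ by at most $2^{-N-4}\|g_l\|$.

By induction, $\|g_l\|\le3$ throughout, and the total change of $g_l$ is less than $1/2$. Thus each $g_l$ converges in $X$. On $\mathbb R$ its limit is at least $2\cosh x-\frac12\exp|x|>0$. The roots converge to a point $x^*$ that belongs to every $I_k$. The limit function lies in $\mathcal F$ and, by continuity, agrees with every answer. Finally, $|\xi_k-x^*|\ge\eta_k\ge\gamma_k\delta_k$. ∎

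**Proof of Theorem 2:** (i) Play $d$ arbitrary rounds, followed by infinitely many blocks of $d+1$ rounds. Consider a block that starts after $p\ge d$ rounds. Take $\delta_{p+1}=e$, with $e$ small, and take the remaining lengths of the block as large as (14) allows.

For $p<N\le p+d$ we have $\lceil N/2\rceil\le p$. So $\delta_{N+1}$ equals $\delta_{p+1}\cdots\delta_N$ times a positive constant that is known before $e$ is chosen. By induction, $\delta_{p+1+j}$ is such a constant times $e^{2^{j-1}}$, for $1\le j\le d$.

Let $x$ be the point at distance $e$ to the right of $J_{p+1}$. In the first $d$ rounds of the block, the opponent names the evaluations of the method started at $x$. In the last round the opponent names $\xi=\varphi(x)$. All other choices are arbitrary. The function $f$ of Lemma 2 then satisfies
$$e\le|x-x^*|\le2e,\qquad|\varphi(x)-x^*|\ge c\,e^{2^{d-1}},$$
with $c>0$ known before $e$ is chosen. In the $n$th block take $e\le\min(1/n,c^n)$. Then $|\varphi(x)-x^*|\ge e^{2^{d-1}+1/n}$. The same $f$ serves for all blocks, which proves (i).

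(ii) By translation we may assume $x_0=0$. Take $\delta_1=\min(\varepsilon,\gamma_0)$, and all later lengths as large as (14) allows. The opponent plays the method, with $\xi_{k+1}=x_k$. The sums $S_N=\sum_{i\le N}\log(1/\delta_i)$ satisfy
$$S_{N+1}\le2S_N+NS_{\lceil N/2\rceil}+C(N+1)^4.$$
For $V_N=\max_{i\le N}2^{-i}S_i$ this gives
$$V_{N+1}\le(1+N2^{-N/2})V_N+C(N+1)^42^{-N}.$$
So $V_N$ is bounded. Hence $|x_k-x^*|\ge\gamma_{k+1}\delta_{k+1}\ge\exp(-C'2^k)$. ∎

Theorems 1 and 2 show that $2^{d-1}$ is exactly the optimal order for every type $(m,1)$, with evaluations as in (B). The same holds at multiple roots of entire functions, with evaluations as in (A).

**Remark** The bound $M$ in setting (B) cannot be dropped. Let the root have type $(m,1)$ with $m\notin\mathbb Z$, and write $f(x^*+\sigma s)=\sum_j a_js^{m+j}$. Then
$$\sigma^rf^{(r)}(x^*+\sigma s)=m(m-1)\cdots(m-r+1)\,s^{m-r}\Bigl(a_0+\sum_{j\ge1}a_js^j\prod_{i=1}^j\frac{m+i}{m+i-r}\Bigr).$$
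In the product, the first denominator has modulus at least $cr$. The other denominators have a product of modulus at least $\operatorname{dist}(m,\mathbb Z)^2\,a!\,b!$, for some integers $a,b\ge0$ with $j-3\le a+b\le j$. Since $a!\,b!\ge2^{-j}(a+b)!$, the whole product is $O(3^j/r)$. So, uniformly for $x$ near $x^*$ and large $r$,
$$x-(m-r)\frac{f^{(r)}(x)}{f^{(r+1)}(x)}=x^*+O\!\left(\frac{|x-x^*|}{r}\right).$$
The choice $r=\lceil\exp(1/|f(x)|)\rceil$ gives infinite order with three evaluations.

## 4 Derivative-free methods at branch points

A method uses *Hermite evaluations* if it evaluates $f^{(r)}(z)$ only after $f(z),\dots,f^{(r-1)}(z)$ in the same step. Each value counts as one evaluation. Derivative-free methods are of this kind, and so is Newton's method. The next proof adapts the classical perturbation argument for such evaluations (see [3,5]).

**Theorem 3** *Let $d\ge2$. For methods without memory with $d$ Hermite evaluations, the optimal order at roots of type $(m,q)$ is $P_d$.*

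**Proof:** Theorem 1 attains this order. For the converse, let $\alpha\in\mathbb R$ and $v\in X$ with $\|v\|\le1/2$. Define $f$ by
$$f\bigl(\alpha+t^qv(t)\pm t^q\exp t\bigr)=\pm t^{mq},\qquad t\ge0.$$
The functions $\exp t\pm v(t)$ have positive Taylor coefficients. So $f$ is an increasing homeomorphism of $\mathbb R$, analytic away from its root $\alpha$, and the root has type $(m,q)$. If a point $z$ has parameter $t$, then $\tau=\min(1,t)$ satisfies
$$\tau^q\ge\min(1,|z-\alpha|/5). \tag{18}$$

Suppose that $N$ evaluations have been answered, at parameters $t_1,\dots,t_N>0$, listed with repetitions. Let $\Pi(t)=\prod_i(1-t/t_i)$, and let $S$ be the Taylor polynomial of degree $q-1$ of $1/\Pi$ at $0$. Then $\Pi S=1+t^qv_N(t)$ for a polynomial $v_N$. Estimating the coefficients of $\Pi$ and $S$ gives
$$\|v_N\|\le C(N,q)/\beta,\qquad \beta=(\min_i\tau_i)^{q-1}\prod_i\tau_i,$$
with $\beta=1$ if $N=0$. Replacing $(\alpha,v)$ by $(\alpha+\varepsilon,v+\varepsilon v_N)$ adds $\varepsilon\Pi S$ to the inverse of $f$. This preserves all previous Hermite evaluations and moves the root by $\varepsilon$.

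We again work in blocks $n=1,2,\dots$. In each block, start the method at $x=\alpha+e$, with $0<e<1$. Let $z_0,\dots,z_{d-1}$ be its evaluation points, and let $z_d=\varphi(x)$. When $z_k$ is named, and before any answer is given, move the root by $\pm a_ke^{P_k}$. Choose the sign so that the new root is at distance at least $a_ke^{P_k}$ from $z_k$.

By (18) and (6), just before this move we have $\beta\ge b_ke^{P_k}$. Here $b_k>0$ depends on the earlier blocks and on $a_0,\dots,a_{k-1}$, but not on $e$. So $a_0,\dots,a_d>0$ can be chosen in turn, independently of $e$, in such a way that the block changes $v$ by at most $2^{-n-1}$ and $\alpha$ by at most $e/2$. At the end of the block,
$$e/2\le|x-\alpha|\le3e/2,\qquad|\varphi(x)-\alpha|\ge a_de^{P_d}. \tag{19}$$

Choose $e\le\min(1/n,a_d^n)$, and also less than $2^{-n}$ times each distance recorded in (19) for the earlier blocks. Then $(\alpha,v)$ converges, and the limit function agrees with all the answers. Each distance in (19) changes by a factor of at most two in the limit. Hence the order at the limit root is at most $P_d$. ∎

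**Corollary 2** *Let $d\ge2$. At roots of type $(1/2,2)$, the optimal order of methods without memory with $d$ evaluations of derivatives of bounded order is $2^{d-1}$. No derivative-free method attains it, and neither does any method with Hermite evaluations.*

**Proof:** Separating the even and odd parts of $g_\sigma$ gives $f(x^*+\sigma s)=s^{1/2}A(s)+sB(s)$, with $A,B$ analytic and $A(0)\ne0$. Therefore
$$f^{(d)}(x^*+\sigma s)=s^{1/2-d}\bigl(\tilde A(s)+s^{d-1/2}\tilde B(s)\bigr),$$
with $\tilde A,\tilde B$ analytic and $\tilde A(0)\ne0$. So $1/f^{(d)}$ satisfies (1) with exponent $d-1/2$, with $q=1$, and with a factor of class $C^{d-1}$.

By Theorem 1, the method (3)–(5) applied to $1/f^{(d)}$ has order at least $2^{d-1}$. Theorem 2 gives the matching upper bound. The last assertion follows from Theorem 3, since $P_d<2^{d-1}$ for $q=2$ and $d\ge2$. ∎

## 5 Examples

The formulas in this section are derived from (8), not from floating-point experiments. We take $d=3$ and $m=q=1$, so the method has the same number of evaluations as the family in [1].

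The first nonsmooth test function of [1] is
$$f(x)=\begin{cases}x(x+1),&x<0,\\-2x(x-1),&x\ge0.\end{cases}$$
Order two is reported there at $x^*=0$. In (7) we have $H(t)=\frac12+\frac14t+\frac14t^2+\cdots$ on the right, and $H(t)=1+t+2t^2+\cdots$ on the left. Hence
$$\varphi(x)\sim8x^4\log\frac1{|x|}\quad(x\to0^+),\qquad \varphi(x)\sim-2x^4\log\frac1{|x|}\quad(x\to0^-).$$
The order is four.

The second test function is
$$f(x)=\begin{cases}10(x^4+x),&x<0,\\-10(x^3+x),&x\ge0,\end{cases}$$
which does not change sign at $0$. Here $H(t)=10^{-1}-10^{-3}t^2+\cdots$ on the right, and $H(t)=10^{-1}+10^{-4}t^3+\cdots$ on the left. So
$$\varphi(x)\sim-100x^4\log\frac1{|x|}\quad(x\to0^+),\qquad \varphi(x)\sim-200|x|^5\log\frac1{|x|}\quad(x\to0^-).$$
The order is again four.

Table 1 lists some of the optimal orders proved above.

| Type of root | Evaluations | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
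| $(m,1)$ | values only, or derivatives of bounded order | 2 | 4 | 8 | 16 |
| $(1/2,2)$ | derivatives of bounded order | 2 | 4 | 8 | 16 |
| $(m,2)$ | values only, or Hermite | 3/2 | 5/2 | 17/4 | 29/4 |
| $(m,3)$ | values only, or Hermite | 4/3 | 2 | 28/9 | 44/9 |

Table 1. Optimal orders of methods without memory.

## 6 Conclusions

The Kung–Traub bound holds at every type of root in (1) for derivative evaluations of bounded order. At multiple roots of analytic functions it holds for all continuous linear evaluations. The known multiple-root methods of order $2^{d-1}$ are therefore optimal.

The loss of order observed in [1] at kinks can be avoided: $d$ function values give order $2^{d-1}$ there, with a logarithmic factor in the error. At square-root branch points the optimal order is the same, but reaching it requires derivatives. For the other types with $q\ge2$, we have shown only that the optimal order with derivatives of bounded order lies between $P_d$ and $2^{d-1}$.
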